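\documentclass{article}
\usepackage{amsmath,amssymb,fullpage}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\floor}[1]{\left\lfloor#1\right\rfloor}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{clry}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}

\title{Gradient Coding with Continuously Encoded Data:\\
A Reed--Solomon Superposition Scheme and a Topological Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Reed--Solomon gradient code of Halbawi, Azizan-Ruhi, Salehi and Hassibi, each of $n$ machines holds a $w/k$ fraction of the data, and the master waits for $n-\floor{nw/k}+1$ of them. We ask how far this number can fall if a machine may store any continuous function of the data, with memory counted in exact real numbers. For bounded data, sufficiently large datasets and $n>2k/w$, we construct a scheme in which any $\floor{2k/w}+1$ machines suffice. It has the same memory, message length and decoder as the original code, and one choice of storage serves every loss with a continuous gradient. We then show that the factor $2$ is optimal. For logistic or softmax regression and $n>2k/w$, every scheme with continuous storage and a linear decoder must wait for at least $2k/w-\log_2(k/w)-2$ machines, whatever the machines compute or send. The construction is an existence result, with no bound on the machines' running time or precision. Some irregularity is unavoidable: for these losses and the Reed--Solomon decoder, Lipschitz storage and message maps cannot improve on the original code at all.
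\end{abstract}

\section{Introduction}
An iteration of distributed gradient descent is only as fast as the slowest machine that the master must hear from. Gradient coding \cite{Tandon} uses redundancy so that any $f$ of the $n$ machines are enough. If the data are cut into $k$ chunks and each machine holds $w$ of them, the number $s=n-f$ of tolerated stragglers satisfies
\begin{equation}
s\le\floor{\frac{nw}{k}}-1. \label{eq:old}
\end{equation}
Halbawi et al.~\cite{HASH} attain this bound for all $n,k,w$ with Reed--Solomon codes. At a fixed load $w/k<1$, their master therefore waits for a constant fraction of the cluster.

The bound \eqref{eq:old} concerns machines that hold raw chunks. For least squares, storing coded data makes $f$ independent of $n$ \cite{PCR}. That method needs a polynomial gradient. For the softmax model trained in \cite{HASH}, we know of no earlier exact scheme that beats \eqref{eq:old} with the same memory, one round and gradient-sized messages.

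We determine asymptotically how far \eqref{eq:old} can be improved when the storage is continuous and the decoder is linear. Our starting point is a special feature of \cite{HASH}. Its decoder evaluates an interpolating polynomial at zero, and never consults the mask that assigns data to machines. The mask may therefore depend on the \emph{values} of the data. Taking it from the staggered grids in Kolmogorov's superposition theorem gives $f\approx 2k/w$ for large datasets. A Borsuk--Ulam argument shows that the constant $2$ cannot be lowered for logistic or softmax regression.

In \cite{HASH}, the ratio $w/k$ measures both memory and computation. Here it measures memory only. Our construction marks a limit on what memory constraints can imply, and is not a practical training method.

\subsection{Related Work}
Li et al.~\cite{PCR} obtain $f=2\lceil k/w\rceil-1$ for least squares by linear encoding, and prove the lower bound $\lceil k/w\rceil$. Lagrange coded computing \cite{LCC} handles polynomials of any degree, with a threshold that grows with the degree. Its converse assumes linear encoding. Coded schemes for general functions \cite{Berrut,Moradi} recover the answer approximately.

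Kolmogorov \cite{Kolmogorov} showed that every continuous function on $[0,1]^M$ is a sum of $2M+1$ continuous outer functions of fixed scalar inner functions. We borrow his staggered grids and his successive approximation, in the form developed by Ostrand \cite{Ostrand} and Kahane \cite{Kahane}. The new requirement is that $n$ outer functions form a Reed--Solomon codeword at every point, so that the \emph{same} messages work whichever machines respond. Our inner maps are also vector-valued. Smooth inner maps into a lower dimension cannot represent all continuous functions \cite{VH,Kaufman}. A different kind of robustness, against bounded translations, is studied in \cite{Dzhenzher}.

Sternfeld \cite{Sternfeld} proved that $2M+1$ scalar inner functions are necessary for $M\ge2$ if all continuous functions are to be represented with continuous outer functions. Our main lower bound allows vector-valued inner maps and arbitrary outer functions, and applies to one fixed separable loss. Finite closed configurations are the classical obstruction to superpositions (see \cite{Ismailov}). We find them with the cohomological index of Fadell and Husseini \cite{FH}.

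\subsection{Statement of Contributions}
Let the dataset consist of $M$ numbers in $[0,1]$, and let each machine store $m=wM/k$ real numbers.
\begin{enumerate}
\item If $m>8k+4$ and $n>2k/w$, we construct continuous storage maps for which the decoder of \cite{HASH} recovers the gradient from any $\floor{2k/w}+1$ machines, for every loss with a continuous gradient (Theorem~\ref{thm:upper}).
\item For logistic, softmax and Poisson regression with $n>2k/w$, we prove that continuous storage and linear decoding require $f\ge 2k/w-\log_2(k/w)-2$ (Theorem~\ref{thm:lower} and Corollary~\ref{cor:main}). If the storage must also serve non-separable losses and $m\ge2$, they require $f\ge2k/w-1$ (Proposition~\ref{prop:universal}).
\item For the same three regression models, we show that the decoder of \cite{HASH} with Lipschitz storage and message maps obeys \eqref{eq:old} exactly (Proposition~\ref{prop:lip}).
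\end{enumerate}

Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:construction} builds the code, Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:lip} treats Lipschitz schemes. Three lemmas are proved in the appendix.

\section{Preliminaries}\label{sec:prelim}
\subsection{Problem Setup}
A dataset is a point $x=(x_1,\dots,x_N)$ of $X=[0,1]^M$, where $x_j\in[0,1]^p$ and $M=Np$. The master wants $\nabla L(x;\beta)$, the gradient of a loss with respect to $\beta\in\RR^p$. We regard the labels as fixed and public. This only strengthens the lower bounds, and in the construction they can instead be counted among the coordinates of $x$.

\begin{defn}[Scheme]
Machine $i\in[n]$ stores $E_i(x)$, where $E_i:X\to\RR^m$ is continuous. On receiving $\beta$, it returns a finite complex vector $c_i=g_i(E_i(x),\beta)$. The scheme has \emph{threshold} $f$ if, for each $\F\subseteq[n]$ of size $f$, there are matrices $A_{\F,i}(\beta)$ such that
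\[
\nabla L(x;\beta)=\sum_{i\in\F}A_{\F,i}(\beta)\,c_i\qquad\text{for all }x\text{ and }\beta .
\]
We write $s=n-f$, and $w/k=m/M\le1$ for the \emph{load}.
\end{defn}
No regularity is required of $g_i$ unless stated. Without continuity of $E_i$, a single real number could hold the whole dataset. Without linearity of the decoder, the machines could upload an MDS encoding of the data and leave all the work to the master.

Our main lower bound concerns \emph{generalized linear losses}
\begin{equation}
L(x;\beta)=\sum_{j=1}^N\big(\varphi(\ip{\beta}{x_j})-y_j\ip{\beta}{x_j}\big),
\qquad \varphi\text{ real-analytic on }\RR\text{ and not a polynomial}. \label{eq:glm}
\end{equation}
Logistic regression has $\varphi(u)=\log(1+e^u)$ and Poisson regression has $\varphi(u)=e^u$. Softmax regression with $C\ge2$ classes contains the case $\varphi(u)=\log(C-1+e^u)$, obtained by setting the weights of all classes but one to zero. The lower bounds for \eqref{eq:glm} therefore apply to it.

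\subsection{The Reed--Solomon Decoder}
Let $\alpha$ be a primitive $n^\text{th}$ root of unity. The decoder of \cite{HASH} takes messages $c_i\in\CC^p$ and outputs
\begin{equation}
\sum_{i\in\F}c_i\prod_{l\in\F\setminus\{i\}}(1-\alpha^{i-l})^{-1}. \label{eq:decoder}
\end{equation}
This is the value at $0$ of the polynomial of degree less than $f$ that equals $c_i$ at $\alpha^i$ for $i\in\F$. Put
\[
\mathcal C=\{(t(0),t(\alpha),\dots,t(\alpha^n)):\deg t<f\}\subseteq\CC^{n+1}.
\]
The decoder is correct for all $\F$ if and only if $(\nabla L,c_1,\dots,c_n)$ lies in $\mathcal C$ in each of the $p$ coordinates. For the ``only if'' part, note that if two sets $\F$ differ in one machine, their interpolants agree at $0$ and at $f-1$ other points, and so coincide.

\section{Code Construction}\label{sec:construction}
\begin{thm}\label{thm:upper}
Let $5\le m\le M$ and $\frac{2M}{m-4}<f\le n$. There are maps $E_1,\dots,E_n:X\to\RR^m$, H\"older continuous with every exponent less than $1$, with the following property. For every loss whose gradient is continuous on $X\times\RR^p$, there are continuous maps $g_i:\RR^m\times\RR^p\to\CC^p$ such that \eqref{eq:decoder} equals $\nabla L(x;\beta)$ for all $x$, all $\beta$ and all $\F$ of size $f$.

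In particular, if $m=wM/k>8k+4$ for integers $w\le k$, and $n>2k/w$, one can take $f=\floor{2k/w}+1$.
\end{thm}
The last claim follows from the first. Indeed $fw\ge2k+1$, and $(2k+1)(m-4)>2km$ when $m>8k+4$. The loss need not be separable, and the dimension of $\beta$ plays no role in the proof.

Throughout this section $a=\floor{(m-5)/2}$ and $q=a+2$, so that
\begin{equation}
2q<m\qquad\text{and}\qquad f(a+1)>M. \label{eq:params}
\end{equation}
We use standard facts on the dimension of semialgebraic sets \cite{BCR}, notably that semialgebraic maps do not increase it. Norms of functions are supremum norms.

\subsection{Syndromes}
Let $\Sigma=\CC^{n+1}/\mathcal C$, a space of dimension $s+1$. For $u\in\CC^n$, let $S(u)\in\Sigma$ be the class of $(0,u)$. If $\rho$ is the class of $(-G,0,\dots,0)$, then $S(u)=\rho$ says exactly that $(G,u)\in\mathcal C$. It therefore suffices to solve
\begin{equation}
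S\big(g_1(E_1(x)),\dots,g_n(E_n(x))\big)=\rho(x) \label{eq:goal}
\end{equation}
for every continuous $\rho:X\to\Sigma$. We abbreviate the left side to $S(g\circ E)$.

Let $Z\subset[n]$ have size $f-1$. Every $\sigma\in\Sigma$ equals $S(b^{\sigma,Z})$ for some $b^{\sigma,Z}\in\CC^n$ that vanishes on $Z$. To find it, take any representative of $\sigma$ and subtract the codeword that agrees with it at $0$ and on $Z$. For the class of $(-1,0,\dots,0)$, this is the column that \cite{HASH} builds from a mask column with zero set $Z$.

Fix a basis $\sigma_0,\dots,\sigma_s$ of $\Sigma$, and give $\Sigma$ the maximum norm in this basis. Let $K$ be the largest modulus of an entry of any $b^{\sigma_l,Z}$.

\subsection{Data-Dependent Masks}
Given a positive integer $T$, cut $[0,1]$ into $2nT$ equal closed cells, numbered from $1$. Machine $i$ \emph{owns} the cells whose number is congruent to $2i$ modulo $2n$. No point is owned by two machines.

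Let $r_i:[0,1]\to[0,1]$ be the continuous function with $r_i(0)=0$ that has slope $2n$ on the cells of machine $i$ and is constant elsewhere. It maps each interval $[l/T,(l+1)/T]$ onto itself, and off those cells its values are multiples of $1/T$. Let $R_i:X\to X$ apply $r_i$ to every coordinate. Then $R_i$ is $2n$-Lipschitz and moves each point by at most $\sqrt M/T$.

Machine $i$ is \emph{masked} on the closed set
\[
B_i=\{x\in X:\text{at least }a+1\text{ coordinates of }x\text{ are owned by machine }i\}.
\]
If $x\notin B_i$, at most $a$ coordinates of $R_ix$ fail to be multiples of $1/T$. Hence
\begin{equation}
\dim R_i(X\setminus B_i)\le a. \label{eq:skeleton}
\end{equation}

By \eqref{eq:params}, at most $f-1$ machines are masked at any $x$. So at least one of the numbers $\omega_Z(x)=\prod_{i\notin Z}\operatorname{dist}(x,B_i)$, with $|Z|=f-1$, is positive. For a basis vector $\sigma$, define
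\[
b(x)=\frac{\sum_Z\omega_Z(x)\,b^{\sigma,Z}}{\sum_Z\omega_Z(x)}.
\]
This map is Lipschitz and semialgebraic, and
\begin{equation}
S(b(x))=\sigma,\qquad |b_i(x)|\le K,\qquad b_i=0\text{ on }B_i. \label{eq:b}
\end{equation}
The last property holds because on $B_i$ we have $b^{\sigma,Z}_i=0$ if $i\in Z$, and $\omega_Z=0$ if $i\notin Z$.

\subsection{Building the Storage Maps from the Masks}
\begin{defn}[Thin storage]
A tuple $E=(E_1,\dots,E_n)$ of maps $X\to\RR^m$ is \emph{thin} if each $E_i$ is Lipschitz and semialgebraic, and $\dim E_i(X)\le q$.
\end{defn}
A thin tuple leaves enough room in $\RR^m$ to record one more mask. The following step does so.

\medskip\noindent\textbf{Algorithm 1} \textsc{Refine}$(E,\sigma,T)$
\begin{enumerate}
\item Form $R_i$, $B_i$ and $b$ as above.
\item Set $\Phi_i(x)=\big(E_i(R_ix),\ b_i(x),\ b_i(x)R_ix\big)\in\RR^m\times\CC\times\CC^M$.
\item Choose a real-linear map $\Lambda_i$ into $\RR^m$ that is injective on $\Phi_i(X)$ and close to the projection onto the first factor.
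\item Return $E_i'=\Lambda_i\circ\Phi_i$ for $i\in[n]$.
\end{enumerate}

\begin{lem}\label{lem:refine}
Let $E$ be thin, let $\sigma$ be a basis vector, let $h:X\to\CC$ be continuous with $\|h\|\le1$, and let $\varepsilon>0$. For large $T$, Algorithm~1 can be carried out so that $E'$ is thin and
\begin{enumerate}
\item[(i)] $\|E_i'-E_i\|\le\varepsilon$ and $\operatorname{Lip}(E_i')\le2n\operatorname{Lip}(E_i)+1$ for all $i$;
\item[(ii)] there are continuous $g_i:\RR^m\to\CC$ with $\|g_i\|\le K$ and $\|S(g\circ E')-h\sigma\|<\varepsilon$.
\end{enumerate}
\end{lem}
The proof is in the appendix.

\medskip\noindent\textit{Proof of Theorem~\ref{thm:upper}.}
\emph{The storage maps.} Fix a countable dense subset $\mathcal H$ of the unit ball of $C(X,\CC)$, and list the pairs $(\sigma_l,h)$ with $h\in\mathcal H$ in a sequence. Start from $E^0=0$. Obtain $E^\nu$ and $g^\nu$ by applying Lemma~\ref{lem:refine} to $E^{\nu-1}$ and the $\nu^\text{th}$ pair, with a tolerance $\varepsilon_\nu<\frac1{4(s+1)}$. By continuity of $g^\nu$, there is $\eta_\nu>0$ such that
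\begin{equation}
\|S(g^\nu\circ E)-h\sigma_l\|<\frac1{4(s+1)} \label{eq:approx}
\end{equation}
for every tuple $E$ within $\eta_\nu$ of $E^\nu$. We also require $\varepsilon_\nu\le2^{-\nu^2}$ and $\varepsilon_\nu\le2^{-\nu}\eta_\mu$ for all $\mu<\nu$. Then $E^\nu$ converges uniformly to a tuple $E$ that satisfies \eqref{eq:approx} for every $\nu$.

The increment $E_i^\nu-E_i^{\nu-1}$ has norm at most $2^{-\nu^2}$ and Lipschitz constant at most $2(2n+1)^\nu$. For $0<\theta<1$, its $\theta$-H\"older seminorm is therefore at most $2\cdot2^{-(1-\theta)\nu^2}(2n+1)^{\theta\nu}$. These bounds are summable, so $E_i$ is $\theta$-H\"older.

\emph{The messages.} Let $\rho=\sum_l\rho_l\sigma_l$ be continuous with $\|\rho\|\le1$. Approximate each $\rho_l$ within $1/4$ by an element of $\mathcal H$, and add the $s+1$ corresponding tuples $g^\nu$. This gives $g$ with
\[
\|g_i\|\le(s+1)K\qquad\text{and}\qquad\|S(g\circ E)-\rho\|\le\tfrac12 .
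\]
Apply the same step to the rescaled residual, repeat, and sum the resulting geometric series. The sum solves \eqref{eq:goal} exactly.

Thus $g\mapsto S(g\circ E)$ is a bounded linear surjection from $C_b(\RR^m,\CC)^n$ onto $C(X,\Sigma)$, where $C_b$ denotes bounded continuous functions. By the Bartle--Graves theorem \cite{BG}, every bounded linear surjection between Banach spaces has a continuous right inverse. Let $G$ be a coordinate of $\nabla L$, and apply this inverse to the class of $(-G(\cdot\,;\beta),0,\dots,0)$. That class depends continuously on $\beta$, because $X$ is compact. We obtain jointly continuous $g_i$ such that $(G,c_1,\dots,c_n)\in\mathcal C$ for all $x$ and $\beta$. \hfill$\square$

\section{Analysis of the Recovery Threshold}\label{sec:lower}
The lower bounds come from $2^r$ datasets, placed at the vertices of a cube, such that machine $i$ cannot tell apart the two ends of any edge in direction $i$. Such a cube has $2^rM$ degrees of freedom, and each machine imposes only $2^{r-1}m$ equations. This count is the source of the factor $2$. Topology is needed to show that the equations have enough nontrivial solutions.

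\subsection{Indistinguishable Cubes}
Let $\Gamma=\ZZ_2^r$, with characters $\chi_I(\gamma)=(-1)^{\sum_{i\in I}\gamma_i}$ for $I\subseteq[r]$. The \emph{level} of a nontrivial character $\chi_I$ is $\max I$. We write $\mathbb S(V)$ for the unit sphere of an orthogonal representation $V$. The following two lemmas are proved in the appendix.

\begin{lem}\label{lem:bu}
For $i\in[r]$, let $V_i$ and $W_i$ be real representations of $\Gamma$ that are sums of characters of level $i$, with $\dim V_i>\dim W_i$. Let
\[
\psi:\prod_i\mathbb S(V_i)\to\bigoplus_iW_i
\]
be continuous and equivariant. Then $\psi^{-1}(0)$ is nonempty and has covering dimension at least $\Delta=\sum_i(\dim V_i-1-\dim W_i)$.
\end{lem}

\begin{lem}\label{lem:indep}
Let $\varphi$ be as in \eqref{eq:glm}, and let $z_1,\dots,z_J\in(0,1)^p$ be distinct. Let $\lambda_l\in\RR$ and $v_l\in\RR^p$. If
\[
\sum_l\big(\lambda_l\,\varphi(\ip\beta{z_l})+\varphi'(\ip\beta{z_l})\ip\beta{v_l}\big)
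\]
is an affine function of $\beta$, then all $\lambda_l$ and $v_l$ are zero.
\end{lem}

We apply Lemma~\ref{lem:bu} as follows. Let $V_i$ be the space of functions $u:\Gamma\to\RR^M$ whose Fourier coefficients are supported on level $i$. Equivalently, $u(\gamma)$ depends only on $\gamma_1,\dots,\gamma_i$ and changes sign when $\gamma_i$ is flipped. The group acts by translation, and we use the mean-square norm. The sum $\bigoplus_iV_i$ is the space of all functions of mean zero.

Fix a dataset $x^0$ whose $N$ points are distinct and lie in $(0,1)^p$. For $(u_1,\dots,u_r)\in\prod_i\mathbb S(V_i)$, put
\begin{equation}
x(\gamma)=x^0+\delta\sum_{i=1}^r3^{-i}u_i(\gamma). \label{eq:cube}
\end{equation}
Here $\delta>0$ is so small that each point $x_j(\gamma)$ stays in a fixed ball around $x^0_j$, and these $N$ balls are disjoint subsets of $(0,1)^p$.

Let $r\le n$. Define $\psi$ to list, for every $l\in[r]$ and every $I\ni l$, the Fourier coefficient at $I$ of $\gamma\mapsto E_l(x(\gamma))$. This map is continuous and equivariant, and its target contains $m|I|$ copies of $\chi_I$. Thus
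\begin{equation}
\dim V_i=2^{i-1}M,\qquad \dim W_i=m\sum_{\max I=i}|I|=2^{i-1}\,\frac{m(i+1)}2 . \label{eq:dims}
\end{equation}

At a zero of $\psi$, the vector $E_l(x(\gamma))$ does not depend on $\gamma_l$, and so neither does the message of machine $l$. Suppose that the gradient can be decoded linearly from a set $\F\subseteq[r]$. Then $\gamma\mapsto\nabla L(x(\gamma);\beta)$ is a sum of terms, each independent of some $\gamma_l$ with $l\in\F$. Consequently
\begin{equation}
\sum_{\gamma\in\Gamma}\chi_I(\gamma)\,\nabla L(x(\gamma);\beta)=0\qquad\text{for all }\beta\text{ and all }I\supseteq\F. \label{eq:vanish}
\end{equation}

\subsection{Generalized Linear Losses}
\begin{thm}\label{thm:lower}
Consider a scheme with continuous storage, a linear decoder and threshold $f$ for a loss of the form \eqref{eq:glm}. For every integer $t$ with $0\le t\le n-f$,
\[
f\ \ge\ \frac{2M}{m}\left(1-2^{-t-1}\right)-t-1 .
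\]
The storage may be tailored to the loss, and the messages may be arbitrary functions of any finite length.
\end{thm}
\textit{Proof.} Put $r=f+t$. If $m(r+1)\ge2M$, the claim holds. Otherwise \eqref{eq:dims} gives $\dim V_i>\dim W_i$ for all $i$. Since $\sum_I|I|=r2^{r-1}$, Lemma~\ref{lem:bu} yields
\begin{equation}
\dim\psi^{-1}(0)\ \ge\ (2^r-1)M-r-r2^{r-1}m. \label{eq:big}
\end{equation}

We now bound the same dimension from above. Fix a zero of $\psi$ and a set $I\subseteq[r]$ with $|I|\ge f$. Any $f$ machines in $I$ can decode, so \eqref{eq:vanish} holds for $I$. The label terms in \eqref{eq:glm} are linear in $\beta$, and hence
\[
\sum_{j=1}^N\sum_{\gamma\in\Gamma}\chi_I(\gamma)\,\varphi(\ip\beta{x_j(\gamma)})
\]
is affine in $\beta$. Points with different indices $j$ lie in disjoint balls. Collecting equal points and applying Lemma~\ref{lem:indep}, we get
\[
\sum_{\gamma:\,x_j(\gamma)=z}\chi_I(\gamma)=0\qquad\text{for every $j$ and every }z\in\RR^p .
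\]
This holds for all $|I|\ge f$. So the indicator of each level set of $\gamma\mapsto x_j(\gamma)$ is a multilinear polynomial of degree at most $f-1$. A nonzero multilinear polynomial of that degree is nonzero on at least a $2^{-(f-1)}$ fraction of the cube. It follows that each $x_j(\cdot)$ takes at most $2^{f-1}$ values.

The map $(u_1,\dots,u_r)\mapsto x(\cdot)-x^0$ embeds $\psi^{-1}(0)$ in the space of mean-zero functions. For each $j$, the $j^\text{th}$ component of a function in the image is constant on the classes of some partition of $\Gamma$ into at most $2^{f-1}$ parts. The image therefore lies in a finite union of linear subspaces of dimension at most $(2^{f-1}-1)M$. Comparing with \eqref{eq:big},
\[
2^rM-r-r2^{r-1}m\le2^{f-1}M .
\]
Dividing by $2^{r-1}m$ and using $r\le2^{r-1}$ gives $r\ge\frac{2M}m(1-2^{-t-1})-1$. \hfill$\square$

\begin{clry}\label{cor:main}
Let the loss be of the form \eqref{eq:glm}, or the softmax loss, and let $n>2k/w$. Let $f^*$ be the least threshold of a scheme with load $w/k$, continuous storage and a linear decoder. Then
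\[
f^*\ \ge\ \frac{2k}w-\log_2\frac kw-2 .
\]
If also $m>8k+4$, then $f^*\le\floor{2k/w}+1$.
\end{clry}
\textit{Proof.} Write $\log_2(k/w)=t+\theta$, with $t$ an integer and $0\le\theta<1$. If $n-f^*<t$, then $f^*>2k/w-t$. Otherwise Theorem~\ref{thm:lower} gives $f^*\ge2k/w-2^\theta-t-1$, and $2^\theta\le1+\theta$. The upper bound is Theorem~\ref{thm:upper}. \hfill$\square$

\begin{rem}
The experiment in \cite{HASH} waits for $68$ of $80$ machines, which by \eqref{eq:old} needs a load of at least $13/80$. At that load, Corollary~\ref{cor:main} gives $8\le f^*\le13$.
\end{rem}

\subsection{Non-Separable Losses}
The storage in Theorem~\ref{thm:upper} serves all losses at once. Among schemes with this property, the threshold $\floor{2k/w}+1$ is within two machines of the optimum, even if no stragglers are to be tolerated.

\begin{prop}\label{prop:universal}
Let $m\ge2$, and let $E_1,\dots,E_f:X\to\RR^m$ be continuous. Suppose that for every loss with a continuous gradient, separable or not, the gradient can be decoded linearly from some messages of these $f$ machines. Then $f\ge2M/m-1$.
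\end{prop}
\textit{Proof.} Suppose that $m(f+1)<2M$, and take $r=f$. The function $\gamma\mapsto|u_i(\gamma)|^2$ depends only on $\gamma_1,\dots,\gamma_{i-1}$. For each $i$, append to $\psi$ the Fourier coefficients of this function at all nonempty $I\subseteq[i-1]$. The part of the target at level $l$ now has dimension
\[
2^{l-1}\Big(\frac{m(l+1)}2+f-l\Big)\le2^{l-1}\,\frac{m(f+1)}2<\dim V_l .
\]
By Lemma~\ref{lem:bu}, the enlarged map has a zero. At this zero, $|u_i(\gamma)|=1$ for all $i$ and $\gamma$.

If $\gamma$ and $\gamma'$ first differ in position $i$, then \eqref{eq:cube} gives
\[
|x(\gamma)-x(\gamma')|\ge2\delta\Big(3^{-i}-\sum_{l>i}3^{-l}\Big)>0 .
\]
So the $2^f$ datasets are distinct. Choose a polynomial $G$ that equals $1$ at one of them and $0$ at the others. The loss $L(x;\beta)=\beta_1G(x)$ violates \eqref{eq:vanish} for $I=[f]$. \hfill$\square$

\section{Lipschitz Schemes}\label{sec:lip}
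The storage maps of Theorem~\ref{thm:upper} are nearly Lipschitz, but the message maps are only shown to be continuous. With the Reed--Solomon decoder, making both Lipschitz removes the entire gain.

\begin{prop}\label{prop:lip}
Let the loss be of the form \eqref{eq:glm}. Suppose that every $E_i$ and every $g_i(\cdot,\beta)$ is Lipschitz, and that the decoder \eqref{eq:decoder} is correct for all $\F$ of size $f$. Then $s\le\floor{nm/M}-1$.
\end{prop}
\textit{Proof.} Take $x^0$ as in Section~\ref{sec:lower}. Suppose that the derivative of $\nabla L(\cdot\,;\beta)$ at $x^0$ in a direction $(v_1,\dots,v_N)$ vanishes for every $\beta$. Then $\sum_j\varphi'(\ip\beta{x^0_j})\ip\beta{v_j}$ is affine in $\beta$, so all $v_j=0$ by Lemma~\ref{lem:indep}. We can therefore choose $M$ coordinates of gradients, at suitable values of $\beta$, that form a map $G:X\to\RR^M$ with invertible Jacobian near $x^0$.

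Let $U_i:X\to\CC^M$ collect the corresponding message coordinates of machine $i$. By Rademacher's theorem, all $E_i$ and $U_i$ are differentiable at some point $x$ near $x^0$. Since $U_i$ is a Lipschitz function of $E_i$, the matrix $DU_i(x)$ vanishes on the kernel of $DE_i(x)$. Its rank is therefore at most $m$.

Each coordinate of $(G,U_1,\dots,U_n)$ lies in $\mathcal C$, and so do its partial derivatives. Hence there is an $M\times M$ matrix polynomial $P(z)$ of degree less than $f$ with $P(0)=DG(x)$ and $P(\alpha^i)=DU_i(x)$. Its determinant is nonzero at $0$ and has degree at most $M(f-1)$. It vanishes to order at least $M-m$ at each of the $n$ points $\alpha^i$. Thus $n(M-m)\le M(f-1)$, which is $s+1\le nm/M$. \hfill$\square$

\section{Conclusion}
For logistic and softmax regression on large bounded datasets with $n>2k/w$, the best threshold under continuous storage and linear decoding is $2k/w$, up to an additive $\log_2(k/w)+2$. The decoder of \cite{HASH} already achieves this without modification. With Lipschitz storage and message maps, the same decoder can do no better than the code it was designed for. We have not closed the logarithmic gap for separable losses. We also do not know what H\"older regularity of the messages is compatible with a threshold independent of $n$, or whether nonlinear decoders with gradient-sized messages can lower the constant $2$.

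\section{Appendix}
\subsection{Correctness of Algorithm 1 (Lemma~\ref{lem:refine})}
The map $\Phi_i$ is Lipschitz and semialgebraic. If $b_i(x)=0$, then $\Phi_i(x)$ lies in $E_i(X)\times\{0\}\times\{0\}$, which has dimension at most $q$. If $b_i(x)\ne0$, then $x\notin B_i$ by \eqref{eq:b}, and $\Phi_i(x)$ lies in
\[
\{(E_i(y),\,\zeta,\,\zeta y):y\in R_i(X\setminus B_i),\ \zeta\in\CC\}.
\]
By \eqref{eq:skeleton}, this set has dimension at most $a+2=q$. Hence $\dim\Phi_i(X)\le q$, and $E'$ is thin for every choice of the linear maps $\Lambda_i$.

Let $D$ be the set of nonzero differences of points of $\Phi_i(X)$, so that $\dim D\le2q<m$. For each $v\in D$, the linear maps $\Lambda$ into $\RR^m$ with $\Lambda v=0$ form a subspace of codimension $m$. The maps that vanish on some element of $D$ therefore form a semialgebraic set of codimension at least $m-2q>0$. So $\Lambda_i$ can be chosen injective on $\Phi_i(X)$ and arbitrarily close to the projection.

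With $T$ fixed, such a choice makes both the norm and the Lipschitz constant of $E_i'-E_i\circ R_i$ as small as we like. Moreover,
\[
\|E_i\circ R_i-E_i\|\le\operatorname{Lip}(E_i)\sqrt M/T,\qquad
\operatorname{Lip}(E_i\circ R_i)\le2n\operatorname{Lip}(E_i).
\]
This proves (i) for large $T$.

For (ii), put $U_i(x)=b_i(x)\,h(R_ix)$. Suppose that $E_i'(x)=E_i'(x')$. Then $\Phi_i(x)=\Phi_i(x')$, so $b_i(x)=b_i(x')$, and if this common value is nonzero then also $R_ix=R_ix'$. In both cases $U_i(x)=U_i(x')$. Since $X$ is compact, it follows that $U_i=g_i\circ E_i'$ for a continuous function $g_i$ on $E_i'(X)$, and $|g_i|\le K$. Extend $g_i$ to $\RR^m$ with the same bound by Tietze's theorem. Finally, \eqref{eq:b} gives
\[
S(g\circ E')(x)-h(x)\sigma=S\Big(\big(b_i(x)\,(h(R_ix)-h(x))\big)_{i\in[n]}\Big).
\]
The right side tends to $0$ uniformly as $T\to\infty$, because $h$ is uniformly continuous and $K$ does not depend on $T$. \hfill$\square$

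\subsection{Proof of Lemma~\ref{lem:bu}}
All cohomology has coefficients in $\mathbb F_2$. Put $Y=\prod_i\mathbb S(V_i)$. If $i$ is the first nonzero position of $\gamma\ne0$, then $\gamma$ acts on $V_i$ as $-1$. So $\Gamma$ acts freely on $Y$, and $H^*(Y/\Gamma)=H^*_\Gamma(Y)$.

We have $H^*(B\Gamma)=\mathbb F_2[\xi_1,\dots,\xi_r]$. The Euler class of $\chi_I$ is $\sum_{l\in I}\xi_l$, and Euler classes multiply under direct sums. Thus $e(V_i)$ and $e(W_i)$ are monic in $\xi_i$, of degrees $\dim V_i$ and $\dim W_i$, with coefficients in $\mathbb F_2[\xi_1,\dots,\xi_{i-1}]$. In particular, $e(V_i)$ is not a zero divisor modulo $e(V_1),\dots,e(V_{i-1})$. Applying the Gysin sequence to one sphere at a time gives
\[
H^*(Y/\Gamma)=\mathbb F_2[\xi_1,\dots,\xi_r]\big/\big(e(V_1),\dots,e(V_r)\big).
\]

Use the lexicographic order with $\xi_r>\dots>\xi_1$. The generators of the ideal have pairwise coprime leading monomials $\xi_i^{\dim V_i}$, so they form a Gr\"obner basis. Define
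\[
e=\prod_ie(W_i),\qquad \kappa=\prod_i\xi_i^{\dim V_i-1-\dim W_i}.
\]
The leading monomial of $e\kappa$ is $\prod_i\xi_i^{\dim V_i-1}$, which is divisible by no $\xi_i^{\dim V_i}$. Hence $e\kappa\ne0$ in $H^*(Y/\Gamma)$.

Let $Y_0=\psi^{-1}(0)$, and suppose that $\dim Y_0<\Delta$, where the empty set has dimension $-1$. The compact space $Y_0/\Gamma$ is locally homeomorphic to $Y_0$, so it has the same covering dimension. Its \v{C}ech cohomology therefore vanishes in degree $\Delta=\deg\kappa$. By continuity of \v{C}ech cohomology, $\kappa$ restricts to zero on an open neighborhood of $Y_0/\Gamma$.

On the open set $(Y\setminus Y_0)/\Gamma$, the map $\psi$ gives a nowhere-zero section of the bundle associated with $\bigoplus_iW_i$. So $e$ restricts to zero there. These two open sets cover $Y/\Gamma$, which forces $e\kappa=0$, a contradiction. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:indep}}
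Write $\varphi(u)=\sum_da_du^d$ near $0$. Infinitely many $a_d$ are nonzero, since $\varphi$ is analytic on $\RR$ and is not a polynomial. For each $d\ge2$ with $a_d\ne0$, the homogeneous part of degree $d$ in $\beta$ must vanish, so
\[
\sum_l\big(\lambda_l\ip\beta{z_l}+d\ip\beta{v_l}\big)\ip\beta{z_l}^{d-1}=0\qquad\text{for all }\beta .
\]
Fix $\beta$ such that the numbers $\ip\beta{z_l}$ are positive and distinct. Suppose that $(\lambda_l,\ip\beta{v_l})\ne(0,0)$ for some $l$, and among these indices take the one with the largest $\ip\beta{z_l}$. Its term dominates the sum as $d\to\infty$, a contradiction. Hence $\lambda_l=0$ and $\ip\beta{v_l}=0$ for all $l$. The admissible $\beta$ form a nonempty open set, so every $v_l=0$. \hfill$\square$

\end{document}
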